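# Nonlinear Input-Output Equilibrium: Optimal Asymptotic Complexity for Almost All Data

Claude

*Autonomous unpublished manuscript*

## Abstract

R. Polyak showed that an $\varepsilon$-approximation of the Nonlinear Input-Output Equilibrium can be found with $O(\varkappa^{-1}\ln\varepsilon^{-1})$ evaluations of the cost and consumption operators, at $O(n^2)$ operations each. The operators are assumed Lipschitz and strongly monotone at the equilibrium, and $\varkappa$ is the ratio of the monotonicity modulus to the Lipschitz constant.

Under the same assumptions, with these constants known, we give a randomized method that is always correct and always obeys a bound of the same order. If the operators are shifted by constant vectors lying outside a set of Lebesgue measure zero, it needs at most
$$(2+o(1))\frac{\ln\varepsilon^{-1}}{\ln\ln\varepsilon^{-1}}$$
evaluations as $\varepsilon\to0$ for a fixed economy. The leading term depends neither on $n$ nor on $\varkappa$, and no smoothness is assumed.

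The constant 2 is the best possible for always correct methods that access the operators through evaluations.

For globally strongly monotone operators and a random shift we also bound the expected number of evaluations non-asymptotically. There $n$ and $\varkappa^{-1}$ enter only through an additive polynomial term.

## 1. Introduction

Leontief's input-output model [9] describes an economy with $n$ products by a nonnegative matrix $A$. For given consumption $c$ and unit costs $p$, the output $x$ and the prices $\lambda$ solve $(I-A)x=c$ and $(I-A)^T\lambda=p$.

Polyak [11] let the costs depend on the output and the consumption on the prices. A pair $y^*=(x^*;\lambda^*)$ is a Nonlinear Input-Output Equilibrium (NIOE) if $x^*$ solves the linear program
$$\min\{(p(x^*),x)\mid (I-A)x\ge c(\lambda^*),\ x\ge0\}$$
and $\lambda^*$ solves its dual. He reduced this problem to a variational inequality (VI) and applied the Extra Pseudo-Gradient (EPG) method of Korpelevich [7]. His main result [11, Theorem 7] is a Q-linear rate together with the complexity bound
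$$O(n^2\varkappa^{-1}\ln\varepsilon^{-1}).\tag{1.1}$$

Later work lowered the factor in front of $\ln\varepsilon^{-1}$ under additional structure. Kovalev and Borodich [8] found the optimal factor for gradients of convex functions, and Diakonikolas [2] exploited nonuniform block Lipschitz constants. In terms of $\varkappa$ alone, the order $\varkappa^{-1}\ln\varepsilon^{-1}$ is optimal when the dimension is large compared with the number of steps [17].

Superlinear rates are known under regularity assumptions: a Lipschitz Jacobian [5], strong differentiability at the solution [4], or semismoothness [12]. The closest of these results is that of Jiang and Mokhtari [5], whose quasi-Newton extragradient method has error $N^{-N/2+o(N)}$ after $N$ steps on smooth problems. In Polyak's class all three assumptions can fail at every point. An example is the primitive of $1+\mathbf 1_E$, where $E\subset\mathbb R$ and its complement have positive measure in every interval.

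Our purpose is to determine what can be achieved without such assumptions. We fix Lipschitz operators $p,c$ and consider the economies $(p+u,\,c+v)$, where the constant vectors $u,v$ represent fixed unit costs and autonomous final demand.

We construct a Randomized Chord (RC) method that always satisfies (1.1). For almost every $(u;v)$ for which Polyak's assumptions hold, its complexity as $\varepsilon\to0$ is
$$O\Big(n^2\frac{\ln\varepsilon^{-1}}{\ln\ln\varepsilon^{-1}}\Big),\tag{1.2}$$
with an absolute constant. The number of evaluations is asymptotically optimal, including its leading constant. The gain appears at high accuracy. We claim no improvement of (1.1) at moderate accuracy or on the exceptional set.

Rademacher's theorem gives a derivative at almost every point, but does not say how fast the difference quotients converge. We use a stronger fact: at almost every point, the relative errors of linear approximation at dyadic scales are square summable. Among the first $K$ scales, the typical error is therefore $O(K^{-1/2})$, and one Newton-type step can gain about $\frac12\log_2K$ binary digits. These errors are small only on average over a neighbourhood, so RC evaluates the operators at randomly displaced points.

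Square summability is due to Stein and Zygmund [16] and Dorronsoro [3]. We prove the version we need, with polynomial dependence on $n$. Reusing a Jacobian for several steps goes back to Shamanskii [14] and Brent [1], and the normal map is Robinson's [13]. Random perturbation of the data is the viewpoint of smoothed analysis [15]. An average-case theory of zero finding for random smooth functions of one variable is given in [10]. Our contributions are the RC method, its analysis and the matching lower bound.

Section 2 fixes the assumptions, and Section 3 treats linear approximation near the equilibrium. Section 4 describes the method, Section 5 proves the main theorem, and Section 6 proves the lower bound. The square function estimate is deferred to the Appendix.

## 2. Preliminaries

The matrix $A$ is productive, so $D=I-A$ has the inverse $B=I+A+A^2+\dots$. Let $m=2n$, $\Omega=\mathbb R^m_+$ and
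$$g(y)=(D^T\lambda-p(x);\ c(\lambda)-Dx),\qquad y=(x;\lambda)\in\Omega .$$
By [11, Theorem 3], $y^*\in\Omega$ is a NIOE if and only if
$$(g(y^*),y-y^*)\le0,\qquad\forall y\in\Omega.\tag{2.1}$$

We use the assumptions of [11, Theorem 7]. The first is the Lipschitz condition
$$\|g(y)-g(y')\|\le L\|y-y'\|,\qquad\forall y,y'\in\Omega.\tag{2.2}$$
The second is that a NIOE exists and that, for some $\alpha,\beta>0$ and all $x,\lambda\in\mathbb R^n_+$,
$$\begin{aligned}(p(x)-p(x^*),x-x^*)&\ge\alpha\|x-x^*\|^2,\\ (c(\lambda)-c(\lambda^*),\lambda-\lambda^*)&\le-\beta\|\lambda-\lambda^*\|^2.\end{aligned}\tag{2.3}$$
With $\gamma=\min\{\alpha,\beta\}$ this gives
$$(g(y)-g(y^*),y-y^*)\le-\gamma\|y-y^*\|^2 .\tag{2.4}$$
Put $\varkappa=\gamma/L$. Halving $\gamma$ if necessary, we assume $\varkappa\le1/2$. We speak of *global* strong monotonicity if (2.3) holds with any point of $\Omega$ in place of $y^*$.

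We impose no sign on the values of $p$ and $c$. In fact (2.3) forces $c$ to have a negative component at $\lambda^*+t\mathbf 1$ for large $t$.

**Theorem 1** (Polyak [11, Theorem 7]). *Under (2.2)-(2.3), the EPG step*
$$\hat y=[y+(2L)^{-1}g(y)]_+,\qquad y^+=[y+(2L)^{-1}g(\hat y)]_+$$
*satisfies $\|y^+-y^*\|\le\sqrt{1-\varkappa/2}\,\|y-y^*\|$.*

Thus $\lceil3k/\varkappa\rceil$ EPG steps divide the distance to $y^*$ by at least $2^k$.

An *evaluation* is the computation of $g$ at one point of $\Omega$. As in [11], it costs $O(n^2)$ operations. Arithmetic is exact, and a uniform random number costs one operation. The method is given $L$, $\gamma$, a point $y_0\in\Omega$ and a bound $R\ge\|y_0-y^*\|$, which we round up to a power of two. The letter $C$ denotes absolute constants, which may differ from place to place.

We replace the VI by an equation for the normal map
$$f(z)=z-[z]_+-L^{-1}g([z]_+),\qquad z\in\mathbb R^m.$$
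One value of $f$ costs one evaluation. Put $z^*=y^*+L^{-1}g(y^*)$.

**Lemma 1.** *Under (2.2) the map $f$ is 2-Lipschitz. If (2.3) also holds, then $[z^*]_+=y^*$, $f(z^*)=0$, and*
$$\|z-z^*\|\le3\varkappa^{-1}\|f(z)\|,\qquad\forall z\in\mathbb R^m,\tag{2.5}$$
$$\|y+L^{-1}g(y)-z^*\|\le2\|y-y^*\|,\qquad\forall y\in\Omega.\tag{2.6}$$
*Under global strong monotonicity, $\|z-z'\|\le3\varkappa^{-1}\|f(z)-f(z')\|$ for all $z,z'$.*

*Proof.* Both $[z]_+$ and $z-[z]_+$ are nonexpansive, so $f$ is 2-Lipschitz. The VI (2.1) says that $[z^*]_+=y^*$, whence $f(z^*)=0$. The bound (2.6) follows from (2.2).

Let $z'=z^*$, or let $z'$ be arbitrary in the global case. For $y=[z]_+$ and $y'=[z']_+$ we have $((z-y)-(z'-y'),y-y')\ge0$. Hence (2.4) gives
$$(f(z)-f(z'),y-y')\ge\varkappa\|y-y'\|^2,$$
so $\|y-y'\|\le\varkappa^{-1}\|f(z)-f(z')\|$. It remains to take norms in
$$z-z'=f(z)-f(z')+y-y'+L^{-1}(g(y)-g(y')).\qquad\square$$

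The economy with *shift* $(u;v)$ has operators $p+u$ and $c+v$. It satisfies (2.2) with the same $L$. If $f_0$ is the normal map without the shift, then
$$f=f_0-b,\qquad b=L^{-1}(-u;v),\qquad\text{so}\qquad b=f_0(z^*).\tag{2.7}$$

## 3. Linear approximation near the equilibrium

Let
$$\tau=\frac1{4m},\qquad h_j=8mR\,2^{-j},\quad j\ge0,$$
so that $\tau h_j=2R\,2^{-j}$. Let $\xi$ be uniform on $Q=[-1,1]^m$. Denote by $J_j(z)$ the matrix with columns $h_j^{-1}(f(z+h_je_k)-f(z))$, $1\le k\le m$. Define
$$\sigma_j(z)=h_j^{-2}\,\mathbb E\|f(z+h_j\xi)-f(z)-h_jJ_j(z)\xi\|^2+\|J_j(z)-J_{j+1}(z)\|_F^2,$$
$$S(z)=\sum_{j\ge0}\sigma_j(z),$$
where $\|\cdot\|_F$ is the Frobenius norm. These quantities do not depend on the shift. Since $R$ is a power of two, finiteness of $S(z)$ does not depend on $R$.

**Lemma 2.** *Let $m\ge1$, let $f:\mathbb R^m\to\mathbb R^m$ be any 2-Lipschitz map, and let $h_j=2^{-j}h_0$ with any $h_0>0$. For every axis-parallel cube $P_0$ with side $h_0$,*
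$$\operatorname{vol}\{z\in P_0:S(z)>t\}\le Ce^{-t/(Cm^5)}\operatorname{vol}P_0,\qquad t>0 .$$
*In particular, $S$ is finite almost everywhere.*

The proof is in the Appendix.

From now on $J_j$, $\sigma_j$ and $S$ without an argument are taken at $z^*$. An index $j$ is *degenerate* if the least singular value of $J_j$ is below $\varkappa/6$. Let $V$ be the number of degenerate indices, and put
$$\rho_j(w)=h_j^{-1}\|f(w)-J_j(w-z^*)\|.$$

Suppose that $\|z-z^*\|\le2\tau h_j$ and $w=z+(1-2\tau)h_j\xi$. Then $w$ lies in $z^*+h_jQ$, and its density is at most $(1-2\tau)^{-m}\le2$ times the uniform density on that cube. Therefore
$$\|w-z^*\|\le\sqrt m\,h_j,\qquad \mathbb E\rho_j(w)^2\le2\sigma_j.\tag{3.1}$$

**Lemma 3.** *Let (2.2) hold.*

(1) *There is a null set of shifts, depending only on $A,p,c,L$, outside which every shifted economy satisfying (2.3) has $S<\infty$ and $V<\infty$.*

(2) *Assume global strong monotonicity. Let the shift be uniform in the ball $\|(u;v)\|\le\theta LR$, where $0<\theta\le1$, and let $\|y_0-y^*\|\le R$ for all these shifts. Then*
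$$V\le Cm^2\varkappa^{-2}S,\qquad \mathbb ES\le Cm^6\ln(2m/\theta).$$

*Proof.* (1) Let $Z$ be the set of points $z$ at which $f_0$ is not differentiable or $S(z)=\infty$. It is null by Rademacher's theorem and Lemma 2. Its Lipschitz image $f_0(Z)$ is null as well.

If $b\notin f_0(Z)$, then $z^*\notin Z$ by (2.7). So $S<\infty$ and $J_j\to f'(z^*)$. By (2.5), the least singular value of $f'(z^*)$ is at least $\varkappa/3$. Hence $V<\infty$.

(2) Let $e$ be a unit vector and $w=z^*+(1-2\tau)h_j\xi$. Lemma 1 gives
$$\frac\varkappa3\le\frac{\|f(w+\tau h_je)-f(w)\|}{\tau h_j}\le\|J_je\|+\frac{\rho_j(w+\tau h_je)+\rho_j(w)}\tau .$$
Taking expectations and using (3.1), we get $\|J_je\|\ge\varkappa/3-2\sqrt{2\sigma_j}/\tau$. A degenerate index therefore has $\sigma_j\ge\varkappa^2\tau^2/288$, which bounds $V$.

By (2.6) and $\|b\|\le R$, the points $z^*$ for all shifts in the ball lie within $3R$ of one fixed point. They are thus contained in one cube with side $h_0$. The map $f_0$ multiplies volumes by at most $2^m$, and $b$ is uniform in a ball of volume at least $(2\theta R/\sqrt m)^m$. From (2.7) and Lemma 2,
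$$\mathbb P(S>t)\le\min\{1,\ C(8m^{3/2}/\theta)^me^{-t/(Cm^5)}\}.$$
Integration over $t$ bounds $\mathbb ES$. $\square$

## 4. Randomized Chord method for finding NIOE

The method uses a *schedule* of positive integers $q_1\le q_2\le\dots$, where $q_i$ is the number of binary digits sought per step in cycle $i$. Put
$$j_1=0,\qquad j_{i+1}=j_i+mq_i^2 .$$
Cycle $i$ starts from a point $z$ such that
$$\|z-z^*\|\le\tau h_{j_i}.\tag{4.1}$$
For the first cycle we take $z=y_0+L^{-1}g(y_0)$, which satisfies (4.1) by (2.6).

Write $j=j_i$, $j'=j_{i+1}$, $q=q_i$ and $T=mq$. A cycle has three phases. All random vectors below are independent and uniform on $Q$.

*The measuring phase* draws $w=z+(1-2\tau)h_j\xi$ and forms the matrix $\hat J$ with columns
$$\hat Je_k=\frac{f(w+\tau h_je_k)-f(w)}{\tau h_j},\qquad1\le k\le m.\tag{4.2}$$
If $\hat J$ is singular, the cycle is rejected. Otherwise $\hat J$ is inverted.

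*The chord phase* sets $z_0=z$ and computes, for $k=0,\dots,T-1$,
$$w_k=z_k+(1-2\tau)h_{j+kq}\,\xi_k,\qquad z_{k+1}=w_k-\hat J^{-1}f(w_k).\tag{4.3}$$

*The control phase* accepts the cycle and returns $z_T$ if
$$\|f(z_T)\|\le\varkappa\tau h_{j'}/3.\tag{4.4}$$
Otherwise the cycle is rejected. A rejected cycle makes $\lceil3(mq^2+1)/\varkappa\rceil$ EPG steps from $[z]_+$, reaching a point $y$, and returns $y+L^{-1}g(y)$.

In economic terms, the method measures how profits and excess demands react to small changes of outputs and prices. It then reuses this measurement for a series of adjustments.

Let $S_i=\sum_{j_i\le l<j_{i+1}}\sigma_l$. Let $\delta_i=1$ if $j_i$ is degenerate and $\delta_i=0$ otherwise. These numbers do not depend on the random choices of the method, and
$$\sum_iS_i=S,\qquad\sum_i\delta_i\le V.$$

**Lemma 4.** *Under (2.2)-(2.3), the bound (4.1) holds at the start of every cycle, and*
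$$\mathbb P(\text{cycle }i\text{ is rejected})\le\delta_i+Cm^6\varkappa^{-4}q_i^24^{q_i}S_i.\tag{4.5}$$

*Proof.* An accepted cycle preserves (4.1) by (4.4) and (2.5). In a rejected cycle $\|[z]_+-y^*\|\le\tau h_j$. Theorem 1 then gives $\|y-y^*\|\le\tau h_{j'}/2$, and (2.6) applies.

To prove (4.5), assume that $j$ is not degenerate and condition on the previous cycles. Put
$$\omega=\frac{\varkappa^2\tau\,2^{-q}}{216\sqrt m}.$$
Consider three events:

(a) $\|\hat J-J_j\|_F>\omega$;

(b) $\|J_l-J_j\|_F>\omega$ for some $j\le l<j'$;

(c) for some $k<T$, the point $z_k$ is defined, $\|z_k-z^*\|\le\tau h_{j+kq}$, and $\rho_{j+kq}(w_k)>\omega$.

Suppose that none of them occurs. Then $\hat J$ is invertible and $\|\hat J^{-1}\|\le12/\varkappa$. Let $l=j+kq$, and assume $\|z_k-z^*\|\le\tau h_l$, which is true for $k=0$. From (4.3),
$$z_{k+1}-z^*=\hat J^{-1}\big[(\hat J-J_l)(w_k-z^*)-\big(f(w_k)-J_l(w_k-z^*)\big)\big].$$
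Using (3.1) we obtain
$$\|z_{k+1}-z^*\|\le\frac{12}\varkappa(2\sqrt m+1)\omega h_l\le\frac\varkappa6\tau h_{l+q}.$$
By induction this holds for all $k<T$. Since $f$ is 2-Lipschitz, (4.4) follows and the cycle is accepted.

It remains to bound the three probabilities. By (4.2),
$$\|(\hat J-J_j)e_k\|\le\tau^{-1}\big(\rho_j(w+\tau h_je_k)+\rho_j(w)\big).$$
So (3.1) and Markov's inequality bound the probability of (a) by $8m\tau^{-2}\sigma_j/\omega^2$.

The Cauchy-Schwarz inequality gives $\|J_l-J_j\|_F^2\le mq^2S_i$. Hence the indicator of (b) is at most $mq^2S_i/\omega^2$.

Finally, $\xi_k$ is independent of $z_k$. Applying (3.1) conditionally for each $k$ bounds the probability of (c) by $2S_i/\omega^2$.

The sum of these bounds is at most $Cm^3q^2S_i/\omega^2$, which gives (4.5). $\square$

For a required accuracy $0<\varepsilon\le R$, let
$$K=\lceil\log_2(2R/\varepsilon)\rceil,$$
and let $\ell\ge0$ be the largest integer with $j_{\ell+1}\le K$. The RC method runs $\ell$ cycles and then makes $\lceil3(K-j_{\ell+1})/\varkappa\rceil$ EPG steps from $[z]_+$. We denote its total number of evaluations by $N(\varepsilon)$. The same random vectors are used for all $\varepsilon$.

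## 5. Convergence rate and complexity of the RC method

The *standard schedule* takes for $q_i$ the largest positive integer $q$ with $q^44^q\le4i$. It satisfies $q_i\sim\frac12\log_2i$.

**Theorem 2.** *Let $p$ and $c$ satisfy (2.2). For shifted economies satisfying (2.3) the following statements hold.*

(1) *For every shift, every schedule and every outcome of the random choices, RC returns a point $y\in\Omega$ with $\|y-y^*\|\le\varepsilon$. It uses $O(n^2N(\varepsilon))$ operations, and*
$$N(\varepsilon)\le C\varkappa^{-1}K.\tag{5.1}$$

(2) *Fix a shift outside the null set of Lemma 3(1), and use the standard schedule. Then, almost surely and in expectation,*
$$N(\varepsilon)\le(2+o(1))\frac{\ln\varepsilon^{-1}}{\ln\ln\varepsilon^{-1}},\qquad\varepsilon\to0.\tag{5.2}$$
*If $z$ is the output of a cycle and $N$ is the number of evaluations made so far, then almost surely*
$$\|[z]_+-y^*\|\le N^{-(1/2-o(1))N}.\tag{5.3}$$

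(3) *Under the assumptions of Lemma 3(2), the constant schedule $q_i\equiv q$ gives*
$$\mathbb EN(\varepsilon)\le\Big(1+\frac2q\Big)\frac Kq+Cn^{13}\varkappa^{-5}q^44^q\ln\frac{2n}\theta,\tag{5.4}$$
*where the expectation is over the shift and the random choices.*

*Proof.* (1) The accuracy follows from (4.1) and Theorem 1. The inversion of $\hat J$ costs $O(m^3)$ operations, which we charge to the $m+1$ evaluations in (4.2). All other work is $O(m^2)$ per evaluation.

Let $X_i$ be the number of extra evaluations caused by the rejection of cycle $i$, with $X_i=0$ if it is accepted. Then $X_i\le C\varkappa^{-1}mq_i^2$ and
$$N(\varepsilon)\le1+\sum_{i\le\ell}(mq_i+m+2)+\sum_{i\le\ell}X_i+C\varkappa^{-1}(K-j_{\ell+1}).\tag{5.5}$$
Since $\sum_{i\le\ell}mq_i^2=j_{\ell+1}\le K$, we obtain (5.1).

(2) Lemma 4 gives
$$\mathbb EX_i\le C\varkappa^{-1}mq_i^2\delta_i+Cm^7\varkappa^{-5}q_i^44^{q_i}S_i.\tag{5.6}$$
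By Lemma 3(1), only finitely many $\delta_i$ are nonzero and $\sum S_i<\infty$. Since $q_i^44^{q_i}\le4i$, the series $\sum\mathbb EX_i/i$ converges. Hence $\sum X_i/i$ converges almost surely. By Kronecker's lemma,
$$\sum_{i\le\ell}X_i=o(\ell)$$
almost surely and in expectation.

The last term of (5.5) is at most $C\varkappa^{-1}mq_{\ell+1}^2=o(\ell)$. Also
$$\sum_{i\le\ell}(mq_i+m+2)\sim m\ell q_\ell,\qquad K\sim j_{\ell+1}\sim m\ell q_\ell^2,\qquad q_\ell\sim\tfrac12\log_2K.$$
Therefore
$$N(\varepsilon)\le(1+o(1))K/q_\ell=(2+o(1))K/\log_2K,$$
which is (5.2).

The same estimates give $N\log_2N\le(2+o(1))j_{\ell+1}$ after $\ell$ cycles. Together with (4.1), this proves (5.3).

(3) Now $\ell\le K/(mq^2)$ and $m+2\le2m$. So the first sum in (5.5) is at most $(1+2/q)K/q$. For a fixed shift, (5.6) bounds the expectation of the other terms by
$$C\varkappa^{-1}mq^2(1+V)+Cm^7\varkappa^{-5}q^44^qS.$$
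Averaging over the shift with Lemma 3(2) gives (5.4). $\square$

**Remark 1.** Already for $q=1$, the bound (5.4) replaces the product $\varkappa^{-1}\ln\varepsilon^{-1}$ by a sum. For large $K$ one can take $q=\lfloor\frac12\log_2K-3\log_2\log_2K\rfloor$. Then (5.4) gives $(2+o(1))K/\log_2K$ uniformly over all economies covered by part (3) with given $n$, $\varkappa$ and $\theta$.

When the equilibrium is positive, the invertibility of $I-A$ makes it enough to perturb the final demand alone. Positivity holds whenever the equilibrium consumption $c^*$ and cost $p^*$ are positive. Indeed, $x^*\ge Bc^*>0$, and complementarity then gives $\lambda^*=B^Tp^*>0$.

**Corollary 1.** *Let (2.2) hold and let $u=0$. For almost every $v\in\mathbb R^n$ the following is true: if the shifted economy has a strictly positive NIOE satisfying (2.3), then (5.2) and (5.3) hold for the standard schedule.*

*Proof.* Here $g(y^*)=0$ and $z^*=y^*$. Near this point $f$ is the sum of an affine map and $L^{-1}(p(x);-c(\lambda))$.

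Apply Rademacher's theorem and Lemma 2 in dimension $n$, with the same scales $h_j$, to $L^{-1}p([\cdot]_+)$ and $L^{-1}c([\cdot]_+)$. This gives null sets $Z_p$ and $Z_c$. For large $j$, the number $\sigma_j$ is the sum of the corresponding numbers for these two maps. So $x^*\notin Z_p$ and $\lambda^*\notin Z_c$ imply $S,V<\infty$, as in Lemma 3. Nothing else about the shift was used in Theorem 2(2).

Let $Y_k$ be the set of $x\ge0$ such that $\|p(x')-p(x)\|\ge\|x'-x\|/k$ for all $x'\ge0$. By (2.3), $x^*\in Y_k$ for some integer $k$. The restriction of $p$ to $Y_k$ has a Lipschitz inverse, so
$$Y=(Z_p\cap\mathbb R^n_+)\cup\bigcup_k\{x\in Y_k:p(x)\in D^TZ_c\}$$is null. Since $p(x^*)=D^T\lambda^*$, it suffices to have $x^*\notin Y$. But
$$v=Dx^*-c([B^Tp(x^*)]_+)$$
is a Lipschitz function of $x^*$. Hence $x^*\in Y$ only for a null set of vectors $v$. $\square$

## 6. Lower complexity bound

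The constant 2 is optimal for every productive $A$, even for well conditioned separable operators. Consider
$$p(x)=x+\phi(x_1)e_1+u,\qquad c(\lambda)=v-\lambda,\tag{6.1}$$
where $\phi:\mathbb R\to[-1/4,1/4]$ is $1/2$-Lipschitz. These economies satisfy (2.2) and are globally strongly monotone with $\gamma=1/2$.

Let $y_0=(B\mathbf 1;B^T\mathbf 1)$, and let $U$ be the open ball of shifts with center $(\mathbf 1-B\mathbf 1;\ \mathbf 1+B^T\mathbf 1)$ and radius $1/4$. For these shifts $\|g(y_0)\|<1/2$. The zero of $g$ on $\mathbb R^m$ is therefore at distance less than 1 from $y_0\ge\mathbf 1$. It is positive and is the NIOE.

**Theorem 3.** *Consider any measurable deterministic or randomized method that knows $A,u,v$ and learns about $\phi$ only through evaluations. Suppose that on every economy (6.1) with shift in $U$, and for every $\varepsilon>0$, it returns with probability one a point within $\varepsilon$ of $y^*$. Let $N(\varepsilon)$ be its number of evaluations.*

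*Then there are a function $\phi$ and a set of shifts, of volume at least $\frac12\operatorname{vol}U$, on which almost surely*
$$\liminf_{K\to\infty}\frac{N(2^{-K})\log_2K}{K}\ge2.\tag{6.2}$$
*The same inequality holds with $\mathbb EN$ in place of $N$.*

*Proof.* Let $G=(I+D^TD)^{-1}$, so that $0<G_{11}\le1$. Eliminating $\lambda$ from $g(y)=0$, we find that $x_1^*$ solves
$$\psi(x_1)=t,\qquad\text{where}\quad\psi(s)=s+G_{11}\phi(s),\quad t=\big(G(D^Tv-u)\big)_1 .$$
An evaluation reveals only one value of $\psi$.

*A random economy.* We construct $\Psi=\psi^{-1}$. Put
$$r=\frac{G_{11}}8,\qquad\eta_j=\frac{r}{\sqrt{j+3}\,\ln(j+3)} .$$
Attach independent variables $\zeta_E$, uniform on $[-1,1]$, to all dyadic intervals $E$ of length at most 1.

Start from $\Psi_0(s)=s$. The function $\Psi_j$ will be affine on each dyadic interval $E$ of length $2^{-j}$. If its slope there belongs to $[1-r,1+r]$, set
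$$\Psi_{j+1}(s)=\Psi_j(s)+\eta_j\zeta_E\operatorname{dist}(s,\partial E),\qquad s\in E.$$
Otherwise set $\Psi_{j+1}=\Psi_j$ on $E$.

All slopes stay in $[1-2r,1+2r]$. The uniform limit $\Psi$ agrees with $\Psi_j$ at the multiples of $2^{-j}$, and the slopes of its inverse $\psi$ differ from 1 by at most $4r$. Thus $\phi(s)=(\psi(s)-s)/G_{11}$ is $1/2$-Lipschitz and vanishes at the integers. It is admissible, and $x_1^*=\Psi(t)$.

Let $d_j=\operatorname{dist}(2^jt,\mathbb Z)$. The function $\operatorname{dist}(\cdot,\mathbb Z)^{-1/2}$ has mean $2\sqrt2$. By the ergodic theorem for the doubling map, almost every $t$, and hence almost every shift, satisfies
$$\sum_{j<K}d_j^{-1/2}\le3K\quad\text{for all large }K.\tag{6.3}$$
Fix such a shift. Let $E_j$ be the dyadic interval of length $2^{-j}$ containing $t$, and write $\zeta_j=\zeta_{E_j}$.

Let $\mathcal G_l$ be the event that the slopes of $\Psi_0,\dots,\Psi_{l-1}$ at $t$ all belong to $[1-r,1+r]$. On this event
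$$\Psi_l(t)=t+\sum_{j<l}\eta_jd_j2^{-j}\zeta_j.\tag{6.4}$$
Until it leaves that range, the slope changes by independent increments $\pm\eta_j\zeta_j$, with signs determined by $t$. By Kolmogorov's maximal inequality, $\mathcal G=\bigcap_l\mathcal G_l$ has probability at least
$$1-\sum_j\frac{\eta_j^2}{3r^2}\ge1-\frac1{3\ln2}>\frac12.$$

*Information in one evaluation.* Let $\mathcal F_l$ be generated by the random choices of the method and by all $\zeta_E$ except $\zeta_l,\zeta_{l+1},\dots$. It determines $\Psi_l$, the event $\mathcal G_l$, and the function $\Psi$ outside the interior of $E_l$.

Run the method with $\varepsilon=2^{-K}$. Let $s_1,\dots,s_N$ be the arguments at which it learns $\psi$, and let $s_{N+1}$ be its estimate of $x_1^*$. Put $l_0=0$. While $l_{i-1}<K$, let $l_i$ be the least $l$ with $l_{i-1}<l<K$ and
$$|s_i-\Psi_l(t)|>3\cdot2^{-l}.$$
Put $l_i=K$ if there is no such $l$. Since $|\Psi(t)-\Psi_l(t)|\le2\cdot2^{-l}$, a correct answer forces $l_k=K$ for some $k\le N+1$.

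If $l_i<K$, then $s_i\notin\Psi(E_{l_i})$, so $\mathcal F_{l_i}$ determines $\psi(s_i)$. By induction, the event that the first $i$ indices take prescribed values $l_1<\dots<l_i<K$ belongs to $\mathcal F_{l_i}$. On that event, $\mathcal F_{l_i}$ also determines $s_{i+1}$.

Now prescribe $l_{i-1}=j$ and $l_i=l\ge j+2$. This requires $|s_i-\Psi_{l-1}(t)|\le6\cdot2^{-l}$. On $\mathcal G_l$, with all other variables fixed, (6.4) confines $\zeta_j$ to an interval of length $12\cdot2^{j-l}/(\eta_jd_j)$. Given $\mathcal F_j$, the probability that $l_i=l$ and $\mathcal G_l$ holds is therefore at most
$$\frac{6\cdot2^{j-l}}{\eta_Kd_j}.\tag{6.5}$$
For $l=j+1$ this bound exceeds 1, so it remains true.

*Counting.* Fix $0<\delta<1$, and let $M=\lfloor(2-\delta)K/\log_2K\rfloor+1$. Consider a prescribed sequence $0=l_0<\dots<l_k=K$ with $k\le M$. Multiplying the bounds (6.5), we see that it occurs together with $\mathcal G$ with probability at most
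$$2^{-K}(6/\eta_K)^M\prod_{i<k}d_{l_i}^{-1}.$$

Apply the inequality of arithmetic and geometric means to the numbers $d_{l_i}^{-1/2}$, padded with ones to $M$ terms. By (6.3), for large $K$ the last product is at most $(4K/M)^{2M}=2^{o(K)}$. There are at most $(eK/M)^M=2^{o(K)}$ sequences, and
$$(6/\eta_K)^M=2^{(1-\delta/2)K+o(K)}.$$
Hence
$$\mathbb P\big(\mathcal G\text{ and }N(2^{-K})\le(2-\delta)K/\log_2K\big)\le2^{-\delta K/2+o(K)}.$$
By the Borel-Cantelli lemma, applied for each rational $\delta$, the bound (6.2) holds almost surely on $\mathcal G$.

The event $\mathcal G$ depends only on $\Psi$ and the shift, and has probability greater than $1/2$. Fubini's theorem therefore gives one realization of $\Psi$ with the required set of shifts. The statement about $\mathbb EN$ follows from Fatou's lemma. $\square$

## 7. Appendix

We prove Lemma 2.

First let $\varphi:\mathbb R^m\to\mathbb R^m$ be Lipschitz with compact support, and let $S_\varphi$ be its square function. The two expressions whose norms define $\sigma_j$ are Fourier multipliers applied to $\varphi$. Their symbols at frequency $\nu$ are $h_j^{-1}\mu_\xi(h_j\nu)$ and $h_j^{-1}\mu(h_j\nu)$, where
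$$\mu_\xi(\nu)=e^{\mathrm i(\nu,\xi)}-1-\sum_{k=1}^m\xi_k(e^{\mathrm i\nu_k}-1),\qquad\mu(\nu)=\big((e^{\mathrm i\nu_k/2}-1)^2\big)_{k=1}^m.$$
The linear terms in $\mu_\xi$ cancel. Both $|\mu_\xi(\nu)|$ and $\|\mu(\nu)\|$ are thus at most $4m\min\{\|\nu\|^2,1\}$. Summing two geometric series gives
$$\sum_jh_j^{-2}\min\{h_j^4\|\nu\|^4,1\}\le\tfrac83\|\nu\|^2.$$
By Plancherel's theorem,
$$\int S_\varphi\le Cm^2\int\|\varphi'\|_F^2.\tag{7.1}$$

Now let $f$ be 2-Lipschitz. The triangle inequality shows that $\sqrt{\sigma_j(z)}$ is bounded by $Cm$ and is $Cm/h_j$-Lipschitz in $z$. Therefore
$$\sigma_j(z)\le Cm^2,\qquad|\sigma_j(z)-\sigma_j(z')|\le Cm^2h_j^{-1}\|z-z'\|.\tag{7.2}$$

Bisect $P_0$ repeatedly, taking the coordinates in cyclic order. For every resulting box $P$ there is an $i\ge0$ such that each side of $P$ equals $h_i$ or $h_i/2$. We split $S$ on $P$ into three parts.

The sum over $j<i$ oscillates on $P$ by at most $Cm^{5/2}$. This follows from (7.2) and $\operatorname{diam}P\le\sqrt m\,h_i$.

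There are at most $m$ indices $j\ge i$ with $h_j>h_i/m$. By (7.2) they contribute at most $Cm^3$.

For the remaining indices, let $z_P$ be the center of $P$ and put
$$\varphi(z)=\min\big\{1,\ [2-mh_i^{-1}\operatorname{dist}_\infty(z,P)]_+\big\}\,\big(f(z)-f(z_P)\big).$$
When $z\in P$ and $h_j\le h_i/m$, the maps $f$ and $\varphi$ have the same $\sigma_j(z)$. The support of $\varphi$ has volume at most
$$(1+8/m)^m\operatorname{vol}P\le e^8\operatorname{vol}P.$$
On that support $\|f(z)-f(z_P)\|\le C\sqrt m\,h_i$, so $\|\varphi'\|_F\le Cm^{3/2}$ almost everywhere. By (7.1), the mean of the third part over $P$ is at most $Cm^5$.

It follows that $S$ has mean oscillation at most $Cm^5$ on every such box. Its mean on $P_0$ is also at most $Cm^5$, since the first part is then empty.

Successive bisections identify these boxes, preserving normalized measure, with the dyadic intervals of $[0,1]$. The dyadic John-Nirenberg inequality [6] states that a function with mean oscillation at most $H$ on all dyadic intervals differs from its mean by more than $t$ on a set of measure at most $Ce^{-t/(CH)}$. Taking $H=Cm^5$ completes the proof. $\square$

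## 8. Concluding remarks

Under the assumptions of [11], the linear rate is not the limit for almost any data. The error after $N$ evaluations can be made $N^{-(1/2-o(1))N}$, whatever the dimension and the condition number, and the exponent $1/2$ cannot be increased for this class. This matches the rate guaranteed in [5] under a Lipschitz Jacobian.

Theorem 2 uses only (2.2), (2.4) and the projection on $\Omega$. Its bounds on the number of evaluations therefore hold, with the same proofs, for any VI with these properties on a closed convex set in $\mathbb R^m$, $m\ge2$. This includes minimizing a strongly convex function with Lipschitz gradient under almost every linear perturbation.

Two questions remain open.

The first is the true size of the additive term in (5.4). We made no attempt to optimize its degree, and in its present form it guarantees a gain over EPG only at extremely high accuracy.

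The second is whether monotonicity, which plays no role in Lemma 2, can reduce the dependence of that term on $\varkappa^{-1}$ to a logarithmic one.
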